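# TARGETS RETAINING THE MOST FISHER INFORMATION IN KOLMOGOROV AND LÉVY NEIGHBOURHOODS

Claude

*Autonomous unpublished manuscript*

(Abbreviated title: UNAVOIDABLE LOSS OF INFORMATION)

**ABSTRACT**

We determine how much Fisher information must be lost when it is minimized over the Kolmogorov neighbourhood, of radius $\varepsilon>0$, of a target distribution $G$. Assuming only that $G$ has finite, positive information for scale, we show that the fraction retained is at most an explicit constant $R(\varepsilon)<e^{-9.07\varepsilon}$, and at most $R(2\varepsilon)$ if $G$ is symmetric. Both bounds are attained, and when they are positive we find every target attaining them. For targets with finite information for location, we obtain the sharp bound in both Kolmogorov and Lévy neighbourhoods.

AMS Subject Classifications: Primary 62G35; Secondary 62B10.

Key Words and Phrases: Minimum Fisher information, robust estimation of scale, Kolmogorov neighbourhood, Lévy neighbourhood, sharp inequality.

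## 1. Introduction and Summary.

In Huber's (1964, 1981) approach to robustness, the price of doubting a target $G$ is measured by the smallest Fisher information in a neighbourhood of $G$. For the Kolmogorov neighbourhood

$$\mathcal K_\varepsilon(G)=\{F\mid \sup_x|F(x)-G(x)|\le\varepsilon\},$$

this minimum has been found for one class of targets at a time.

For *location*, Huber (1964) and Sacks and Ylvisaker (1972) treated the normal target, and Wiens (1986) treated classes of symmetric targets. Collins and Wiens (1989) went on to the Lévy neighbourhoods

$$\mathcal P_{\varepsilon,\delta}(G)=\{F\mid G(x-\delta)-\varepsilon\le F(x)\le G(x+\delta)+\varepsilon\ \text{ for all }x\}.$$

For *scale*, Wiens and Wu (1989) constructed the minimizers under conditions on the shape of $G$.

Table III of Wiens and Wu shows a steep price. The exponential target retains 51% of its information at $\varepsilon=.05$, and 31% at $\varepsilon=.1$. Could another target do much better, and which does best? This question does not seem to have been considered. Mixing $G$ with very diffuse distributions shows that the fraction retained is at most $1-2\varepsilon$, and we know of no better bound valid for all targets.

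We answer the question with no condition on the shape of $G$. At $\varepsilon=.05$, for instance, no target retains more than 63.5% of its information for scale, and no symmetric target more than 40%. Section 2 develops a comparison theorem for information for location. Section 3 applies it to Kolmogorov neighbourhoods (Theorems 1 and 7) and to Lévy neighbourhoods (Theorem 8).

Write $I(F)=I(f)=4\int((\sqrt f)')^2$ for information for location, which is finite iff $F$ has a density $f$ with $\sqrt f\in H^1(\mathbb R)$. We use the same formula for *subdensities*, those $f\ge0$ with $\int f\le1$. The functional $I$ is convex, positively homogeneous and weakly lower semicontinuous.

Let $X\sim F$ put masses $p_\pm$ on the two open half-lines, and let $F_\pm$ be the corresponding conditional laws of $\log|X|$. Information for scale (Wiens and Wu 1989, Theorem 1; Ruckdeschel and Rieder 2010, Theorem 2.2) is

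$$I(F;1)=\int_{x\ne0}\Big(1+x\frac{f'}{f}(x)\Big)^2dF(x)=p_-I(F_-)+p_+I(F_+).\tag{1.1}$$

Put

$$I_\varepsilon(G;1)=\inf_{\mathcal K_\varepsilon(G)}I(F;1),\qquad I_{\varepsilon,\delta}(G)=\inf_{\mathcal P_{\varepsilon,\delta}(G)}I(F).$$

**DEFINITION:** For $0<z<\pi/2$, a distribution is *of type $z$* if, after a change of location and scale, its density is

$$h_z(y)=\frac1{z+\cot z}\begin{cases}\cos^2y,&|y|\le z;\\ \cos^2z\;e^{-2(|y|-z)\tan z},&|y|>z.\end{cases}$$

The image of $[-z,z]$ is its *central interval*. Type $\pi/2$ is the limiting case, without tails.

This is the form of the Sacks–Ylvisaker solution. We have $I(h_z)=4z/(z+\cot z)$. Define

$$m(z)=1-\frac{\cos^2z}{1+z\tan z},\qquad \ell^2(z)=\frac{16z^3}{z+\cot z},\qquad \kappa(z)=\sec^2z+\frac2{z\sin2z}.$$

Here $m$ is the mass of the central interval, and $\ell$ is its length multiplied by $\sqrt I$. Differentiation gives

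$$m'=\frac{3\sin z\cos z+z(1+2\sin^2z)}{(1+z\tan z)^2},\qquad (\log\ell^2)'=\frac3z+\frac{\cot z}{1+z\tan z}=\kappa m'.\tag{1.2}$$

Thus $m$ increases from $0$ to $1$, and $\ell$ from $0$ to $2\pi$. The function $\kappa$ is a sum of strictly log-convex functions, and tends to $\infty$ at both ends of $(0,\pi/2)$. Its minimum is $\kappa_*=4.538\ldots$, at $z_*=.763\ldots$.

Define $\Lambda(m(z))=\ell^2(z)$, with $\Lambda(1)=4\pi^2$ and $\Lambda=0$ on $(-\infty,0]$. Put

$$R(\varepsilon)=\max_{0<m\le1}\frac{\Lambda(m-2\varepsilon)}{\Lambda(m)}.$$

Then $R$ is strictly decreasing on $(0,\frac12]$, and vanishes from $\frac12$ on.

Let $0<\varepsilon<\frac12$. By (1.2), for $m>2\varepsilon$ the ratio is $\exp(-\int_{m-2\varepsilon}^m\kappa\,dm)$. In view of the shape of $\kappa$, it has the unique maximizer $m(z_1)$, where $z_0<z_*<z_1=z_1(\varepsilon)<\pi/2$ are determined by

$$\kappa(z_0)=\kappa(z_1),\qquad m(z_1)-m(z_0)=2\varepsilon.\tag{1.3}$$

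In particular $R(\varepsilon)<e^{-2\kappa_*\varepsilon}$, and $R(\varepsilon)=1-2\kappa_*\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$. See Table I.

**THEOREM 1.** *Let $X\sim G$, with $0<I(G;1)<\infty$, and let $\varepsilon>0$.*

(1) *We have $I_\varepsilon(G;1)\le R(\varepsilon)I(G;1)$. For $\varepsilon<\frac12$, equality holds iff $X$ is a.s. positive or a.s. negative, and $\log|X|$ is of type $z_1(\varepsilon)$.*

(2) *If $G$ is symmetric about $0$, then $I_\varepsilon(G;1)\le R(2\varepsilon)I(G;1)$. For $\varepsilon<\frac14$, equality holds iff $X\ne0$ a.s. and $\log|X|$ is of type $z_1(2\varepsilon)$.*

**REMARK 1:** The standardized asymptotic variance of a regular M-estimate of scale at $F$ is at least $1/I(F;1)$. Its supremum over $\mathcal K_\varepsilon(G)$ therefore exceeds $e^{9.07\varepsilon}/I(G;1)$. For symmetric $G$ it exceeds $e^{18.15\varepsilon}/I(G;1)$.

## 2. General Theory.

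This section concerns location. Define $M(\ell(z))=m(z)$, with $M(0)=0$ and $M=1$ on $[2\pi,\infty)$. Write $k(\ell(z))=\kappa(z)$. By (1.2),

$$\ell M'(\ell)=2/k(\ell),\qquad 0<\ell<2\pi,\tag{2.1}$$

so that $M$ is continuously differentiable on $(0,\infty)$. The function $\gamma(z)=\tan^2z+(\tan z)/z$ increases from $1$ to $\infty$, and

$$\kappa=1+\frac{\cot z}z+\gamma,\qquad \frac1\kappa=(1-m)\,z\tan z=\frac m{1+\gamma}.\tag{2.2}$$

The first lemma is the known solution of the minimum information problem for "approximately finite" distributions; see Shevlyakov and Vilchevski (2002).

**LEMMA 2.** *If a subdensity $f$ gives mass at least $p$ to an interval of length $L$, then $I(f)\ge\Lambda(p)/L^2$.*

**PROOF:** By continuity and invariance we may take $p=m(z)\in(0,1)$, with the interval $[-z,z]$. Let $\psi=-h_z'/h_z$. Then $2\psi'-\psi^2$ equals $4$ on the interval and $-4\tan^2z$ outside it. Expanding $\int(f'/f+\psi)^2f\ge0$ gives

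$$I(f)\ge\int(2\psi'-\psi^2)f\ge\int(2\psi'-\psi^2)h_z=I(h_z).\qquad\square$$

The expression $J=2\psi'-\psi^2$ is the operator used by Wiens and Wu, written on the logarithmic scale. The next lemma shows that distributions of type $z$ are extremal for it in three ways. Functions of bounded variation are taken to be right continuous, and $\operatorname{TV}$ denotes total variation.

**LEMMA 3.** *Let $J$ have bounded variation, with $J(\pm\infty)\le0$. Let $f=u^2$ be a subdensity, where $u\in H^1$ is positive and $4u''+Ju=0$. Put $\psi=-f'/f$ and $I=I(f)$. Then $\lambda_1=-\inf\psi$ and $\lambda_2=\sup\psi$ are finite and positive, and $\lambda^2:=(\lambda_1^2+\lambda_2^2)/2>I$. If $z$ is defined by $\gamma(z)=\lambda^2/I$, then:*

(i) $\operatorname{TV}(J)\ge2\sup J+2\gamma(z)I$;

(ii) *$\sup J\ge\big(1+\frac{\cot z}{z}\big)I$, with equality only if $f$ is a density of type $z$;*

(iii) $\int f\,|dJ|\ge4I^{3/2}/\ell(z)$.

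**PROOF:** We have $2\psi'=J+\psi^2$ a.e. Since $f(\pm\infty)=0$, the continuous function $\psi$ takes both signs, and $\int\psi f=0$.

(i) Suppose that $\psi(x_0)>a>0$. If $J\ge-a^2$ throughout $(x_0,\infty)$, then $\psi$ becomes infinite at a finite point. If $J\le0$ throughout $(-\infty,x_0)$, then $u$ is convex there with $u'(x_0)<0$, and so $u\notin L^2$. Hence there are $x'<x''$ with $J(x')>0$ and $J(x'')<-a^2$.

The negative variation of $\min(J,0)$ is therefore at least $\lambda_2^2$. By reflection, its positive variation is at least $\lambda_1^2$. The variation of $\max(J,0)$ is at least $2\sup J$. Adding these,

$$\operatorname{TV}(J)\ge2\sup J+\lambda_1^2+\lambda_2^2.$$

Also $0<\int(\lambda_2-\psi)(\lambda_1+\psi)f\le\lambda_1\lambda_2-I$. Thus $\lambda^2>I$, and (i) follows.

For the rest of the proof, rescale so that $\lambda=2\tan z$. Then $I=4z/(z+\cot z)$. Write $t=\psi/2$ and $\lambda_i=2\tan\theta_i$, so that

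$$f'=-2tf,\qquad t'=J/4+t^2,\qquad -\tan\theta_1\le t\le\tan\theta_2.$$

On $(0,\pi/2)$, $\tan^2\theta$ is increasing and strictly convex, while $\cot\theta$ and $\theta+\cot\theta$ are decreasing and convex. Consequently

$$\sum\theta_i\le2z,\qquad\sum\cot\theta_i\ge2\cot z,\qquad\sum(\theta_i+\cot\theta_i)\ge2(z+\cot z).\tag{2.3}$$

The first inequality is strict unless $\theta_1=\theta_2=z$.

(ii) It suffices to show that $J\le4$ forces $f$ to be a translate of $h_z$, for which $\sup J=4$. Put

$$A=\frac{\theta_1+\theta_2}{\cot\theta_1+\cot\theta_2}\le z\tan z,\qquad \omega=\theta_2-A\cot\theta_2=A\cot\theta_1-\theta_1,$$

$$\phi(t)=(2A+1)t-(1+t^2)(\arctan t-\omega).$$

Then $\phi'(0)=2A$, and $\phi'(\pm\tan\theta)=2\tan\theta\,(A\cot\theta-\theta\pm\omega)$ for $\theta>0$. Hence $\phi'>0$ on $(-\tan\theta_1,\tan\theta_2)$. If $J\le4$, then $t'\le1+t^2$, and

$$\begin{aligned}0=\int(\phi(t)f)'&\le\int\{(1+t^2)\phi'(t)-2t\phi(t)\}f\\&=\int\{2A-2(A+1)t^2\}f\le2A-\tfrac12(A+1)I.\end{aligned}$$

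Thus $I\le4A/(A+1)\le4z/(z+\cot z)=I$, and equality holds throughout. It follows that $\int f=1$, that $\theta_1=\theta_2=z$, and that $t'=1+t^2$ a.e. on $\{|t|<\tan z\}$. On the complementary set $t'=0$ a.e. So $t$ is nondecreasing, and is a translate of the tangent function truncated at $\pm\tan z$, as required.

(iii) Put $q=f\cdot(J/4+t^2)$, which equals $ft'$ a.e. Then $dq=\frac14f\,dJ$ and $q(\pm\infty)=0$. The positive and negative variations of $q$ thus both equal $c:=\frac18\int f|dJ|$. We must show that $c\ge1/(z+\cot z)$.

For $0<y<B$, let $T_i(y)=\min\{\tan\theta_i,(1/y-1/B)^{1/2}\}$. Integration over level sets gives

$$P_i(B):=\int_0^BT_i\,dy=\int_0^{\tan\theta_i}\frac{B\,dv}{1+Bv^2},$$

$$Q_i(B):=\int_0^B\frac{dy}{T_i}=B\cot\theta_i+\int_0^{\tan\theta_i}\frac{B^2\,dv}{1+Bv^2}.$$

Both functions increase from $0$; $P_i$ is strictly concave and $Q_i$ is convex. Choose $a>0$ so that the numbers $b_i=P_i'(1)-aQ_i'(1)$ satisfy $b_1+b_2=0$. Then $P_i(B)-aQ_i(B)-b_iB$ is maximized at $B=1$, with value

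$$\Phi_i=\theta_i-a(\theta_i+\cot\theta_i)-b_i>0.$$

Let $U$ be a component of $\{t>0\}$, and let $c_U=\sup_Uq>0$. The left endpoint $x_0$ of $U$ is finite, and $t(x_0)=0$. On $U$, $f$ decreases strictly and

$$(t^2)'=2tq/f\le c_U(1/f)'.$$

With $y=f/c_U$ and $B=f(x_0)/c_U$, this gives $t\le T_2(y)$. Since $f\,dx=-df/(2t)$, for some $y_0\in[0,B)$ we have

$$2\int_U(t^2-a-b_2t)f\,dx\le c_U\int_{y_0}^B\Big(T_2-\frac a{T_2}-b_2\Big)dy\le c_U\Phi_2.$$

For the last step, note that the integrand is nonincreasing in $y$. The integral is then convex in $y_0$, and so is largest at $y_0=0$ or $y_0=B$.

Every point of $U$ is followed in $U$ by points where $q$ is negative or arbitrarily near zero. Indeed, $t$ returns to $0$ if $U$ is bounded, and $q(\infty)=0$ otherwise. The negative variation of $q$ within $U$ is therefore at least $c_U$, whence $\sum_Uc_U\le c$.

The same argument applies, by reflection, to the components of $\{t<0\}$. There $\Phi_1$ replaces $\Phi_2$, and $b_1|t|=b_2t$. On $\{t=0\}$ the integrand $(t^2-a-b_2t)f$ is negative. Summing, and using $\int tf=0$ and $\int f\le1$, we get

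$$I/2-2a\le c(\Phi_1+\Phi_2).$$

But (2.3) gives $0<\Phi_1+\Phi_2\le(z+\cot z)(I/2-2a)$. This proves (iii). $\square$

For $W$ of bounded variation and $r>0$, define

$$S_W(r)=\sup\Big\{\int W\,dF\ \Big|\ I(F)\le r\Big\}.$$

This function is bounded, concave and nondecreasing. Up to sign and normalization it is the "kinetic potential" of quantum mechanics; see Hall (1998). We call $\alpha$ a *supergradient* at $r$ if $S_W(r')\le S_W(r)+\alpha(r'-r)$ for all $r'>0$. The one-sided derivatives are supergradients.

**LEMMA 4.** *Let $\operatorname{TV}(W)\le2$ and $w=\max W(\pm\infty)$. Then*

$$S_W(r)=w+\max\Big\{\int(W-w)f\ \Big|\ f\text{ a subdensity},\ I(f)\le r\Big\}.\tag{2.4}$$

*Suppose that $f$ attains the maximum, and that $1/\beta>0$ is a supergradient at $r$. Then $I(f)=r$, and Lemma 3 applies to $f$ with $J=\beta(W-S_W(r))+r$. For the resulting $z$,*

$$\frac r\beta\le\frac1{\kappa(z)},\qquad \beta\int f\,|dW|\ge\frac{4r^{3/2}}{\ell(z)}.\tag{2.5}$$

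**PROOF:** The inequality "$\le$" in (2.4) is clear. For the converse, multiply a subdensity by a constant slightly below $1$. Supply the missing mass by a density of very small information, translated far to the side on which $W\to w$.

If $f_n$ is a maximizing sequence, then $\sqrt{f_n}$ has a subsequence converging weakly in $H^1$ and locally uniformly. The positive part of $W-w$ vanishes at infinity, and Fatou's lemma applies to the negative part. The limit therefore attains the maximum.

A positive supergradient implies $S_W(r')<S_W(r)$ for $r'<r$, so $I(f)=r$. It also implies that every nonzero subdensity $f_1$ satisfies

$$\beta\int(W-w)f_1-I(f_1)\le e:=\beta(S_W(r)-w)-r.$$

Multiplying $f_1$ by a constant tending to $0$ shows that $e\ge0$. Thus $J=\beta(W-w)-e$ has $J(\pm\infty)\le0$.

By homogeneity, $\int Jv^2\le4\int(v')^2$ for all $v\in H^1$. Equality holds at $u=\sqrt f$, because $\int Jf-I(f)=e(1-\int f)\ge0$. Hence $4u''+Ju=0$. A nonnegative, nonzero solution of this equation is positive, so Lemma 3 applies. Finally, (2.5) follows from that lemma, (2.2) and $\operatorname{TV}(J)\le2\beta$. $\square$

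**THEOREM 5.** *Let $\operatorname{TV}(W)\le2$ and $\sup W=1$. Then $0\le S_W\le1$, and*

$$\Lambda(S_W(r))/r\quad\text{is nonincreasing in }r.$$

*Suppose that this ratio is constant on $[r_0,r_1]$, where $r_0<r_1$, and that $S_W(r_1)=m(\zeta)\in(0,1)$. Then any distribution attaining $S_W(r_1)$ is of type $\zeta$.*

**PROOF:** Since $\operatorname{TV}(W)\ge2(1-w)$, we have $0\le w\le S_W\le1$. Suppose that $1/\beta>0$ is a supergradient at $r$, and write $S=S_W(r)$. In Lemma 4, $\sup J=\beta(1-S)+r$. Parts (ii) and (i) of Lemma 3 give, respectively,

$$\frac r\beta\le(1-S)\,z\tan z,\qquad\frac r\beta\le\frac S{1+\gamma(z)}.$$

Thus $S=m(\zeta)$ for some $\zeta\in(0,\pi/2)$. The first bound increases strictly with $z$, and the second decreases strictly. By (2.2), both equal $1/\kappa(\zeta)$ at $z=\zeta$. Therefore

$$r/\beta\le1/\kappa(\zeta).\tag{2.6}$$

Equality requires $z=\zeta$ and equality in Lemma 3(ii), so that the maximizer is of type $\zeta$.

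By concavity, $S_W$ is either identically zero or everywhere positive. In the latter case, $\log\Lambda(S_W(r))$ is locally Lipschitz on the interval where $S_W<1$. By (1.2) and (2.6), its derivative there is at most $1/r$ a.e. Beyond that interval it is constant. This proves the monotonicity.

Under the final hypothesis, the left derivative of $S_W$ at $r_1$ gives equality in (2.6). $\square$

Take $\ell^2=\Lambda(S_W(r_1))$ in Theorem 5. Since adding a constant to $W$ does not affect increments of $S_W$, every $W$ with $\operatorname{TV}(W)\le2$ satisfies

$$S_W(r_1)-S_W(r_0)\le\sup_{0\le\ell\le2\pi}\{M(\ell)-M(\ell\sqrt{r_0/r_1})\},\qquad r_0\le r_1.\tag{2.7}$$

It remains to connect $S_W$ with neighbourhoods. Fix $\delta\ge0$ and $G$ with $I(G)<\infty$, and let

$$d(r)=\inf\{\varepsilon\ge0\mid I(F)\le r\text{ for some }F\in\mathcal P_{\varepsilon,\delta}(G)\}.$$

This function is convex, and hence continuous, on $(0,\infty)$.

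**LEMMA 6.** *If $d(r)>0$, there is a signed measure $\mu=\mu_+-\mu_-$, of total variation $2$, such that the functions*

$$W_s(x)=\mu_+(-\infty,x-s]-\mu_-(-\infty,x+s]$$

*satisfy $\int W_\delta\,dG-S_{W_0}(r)\ge2d(r)$.*

**PROOF:** In $C_0(\mathbb R)$, the convex sets

$$\{F-G\mid I(F)\le r\}\quad\text{and}\quad\{D\mid G(\cdot-\delta)\le G+D\le G(\cdot+\delta)\}$$

are at distance $d(r)$. By the Hahn–Banach theorem, some $\mu$ of norm $2$ satisfies $\int(F-G-D)d\mu\ge2d(r)$ for all such $F$ and $D$. Take the supremum of $\int D\,d\mu$, using the mutual singularity of $\mu_\pm$. This gives

$$\int F\,d\mu\ge\int G(x+\delta)\,d\mu_+-\int G(x-\delta)\,d\mu_-+2d(r).$$

By Fubini's theorem, this reads $\int W_\delta\,dG-\int W_0\,dF\ge2d(r)$. $\square$

## 3. Solutions for Two Classes of Neighbourhoods.

We begin with $\delta=0$, for which $\mathcal P_{\varepsilon,0}(G)=\mathcal K_\varepsilon(G)$. No symmetry is assumed, so the result can be carried over to scale by taking logarithms.

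**THEOREM 7.** *(Kolmogorov neighbourhoods) If $I(G)<\infty$ and $\varepsilon>0$, then $I_{\varepsilon,0}(G)\le R(\varepsilon)I(G)$. For $\varepsilon<\frac12$, equality holds iff $G$ is of type $z_1(\varepsilon)$.*

**PROOF:** Put $r_0=I_{\varepsilon,0}(G)$ and $r_1=I(G)$. We may suppose that $r_0>0$. For $r<r_0$ we have $d(r)\ge\varepsilon$, and so $d(r_0)\ge\varepsilon$. Let $W$ be the function $W_0$ of Lemma 6 at $r_0$, with a constant added so that $\sup W=1$. Then

$$S_W(r_1)\ge\int W\,dG\ge S_W(r_0)+2\varepsilon.\tag{3.1}$$

In particular $r_0<r_1$, and Theorem 5 gives

$$\frac{r_0}{r_1}\le\frac{\Lambda(S_W(r_0))}{\Lambda(S_W(r_1))}\le\frac{\Lambda(S_W(r_1)-2\varepsilon)}{\Lambda(S_W(r_1))}\le R(\varepsilon).$$

Suppose that equality holds throughout. Then $S_W(r_1)=m(z_1)$, the ratio in Theorem 5 is constant on $[r_0,r_1]$, and both inequalities in (3.1) are equalities. Thus $G$ attains $S_W(r_1)$, and is of type $z_1$.

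Conversely, let $G$ be of type $z_1$, with central interval of length $L$. Every $F\in\mathcal K_\varepsilon(G)$ gives that interval mass at least $m(z_1)-2\varepsilon$. By Lemma 2,

$$I(F)\ge\Lambda(m(z_1)-2\varepsilon)/L^2=R(\varepsilon)I(G).\qquad\square$$

**PROOF OF THEOREM 1:** Decompose $G$ as in (1.1), omitting any half-line of mass zero. Replacing each $G_\pm$ by a member of $\mathcal K_{\varepsilon/p_\pm}(G_\pm)$ produces a member of $\mathcal K_\varepsilon(G)$. Theorem 7 therefore gives

$$I_\varepsilon(G;1)\le\sum_\pm p_\pm I_{\varepsilon/p_\pm,0}(G_\pm)\le\sum_\pm p_\pm R(\varepsilon/p_\pm)I(G_\pm).\tag{3.2}$$

Both bounds follow, since $p_\pm\le1$ in general and $p_\pm\le\frac12$ under symmetry.

As $R$ is strictly decreasing where positive, equality requires $p_+=1$ or $p_-=1$ in part (1), and $p_\pm=\frac12$ in part (2). Theorem 7 then identifies the law of $\log|X|$.

Conversely, let $G$ have the stated form, and let $F\in\mathcal K_\varepsilon(G)$ have $I(F;1)<\infty$. Let $f$ be the subdensity of $\log|X|$ under $F$. By convexity, $I(f)\le I(F;1)$. The mass which $f$ gives to the central interval is at least $m(z_1(\varepsilon))-2\varepsilon$ in part (1), and at least $m(z_1(2\varepsilon))-4\varepsilon$ in part (2). Lemma 2 gives the reverse inequalities. $\square$

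**REMARK 2:** Inequality (3.2) also gives the factor $R(\varepsilon/\max p_\pm)$ for prescribed masses $p_\pm$. We claim sharpness only in the two cases of Theorem 1.

**REMARK 3:** Applying Theorem 1 to the members of $\mathcal K_\varepsilon(G)$ shows that

$$I_{\varepsilon+\eta}(G;1)\le R(\eta)\,I_\varepsilon(G;1)$$

whenever $I_\varepsilon(G;1)<\infty$, even if $G$ is discrete. This gives a check on computed values. For example, the entries $.7983$ and $.7301$ at $\varepsilon=.01$ and $.02$ in Table III of Wiens and Wu (1989) cannot both be accurate: their ratio exceeds $.914$, whereas $R(.01)<.9133$.

We now allow horizontal as well as vertical departures from $G$. This is where Lemma 3(iii) is needed.

**THEOREM 8.** *(Lévy neighbourhoods) Let $I(G)<\infty$, $0\le\varepsilon<\frac12$ and $\delta>0$. Then*

$$I_{\varepsilon,\delta}(G)\le\max_{0\le m\le1}\frac{\Lambda(m-2\varepsilon)}{\big(\sqrt{\Lambda(m)/I(G)}+2\delta\big)^2}.\tag{3.3}$$

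*For each value of $I(G)$, equality holds if $G$ is of type $z$, where $m(z)$ attains the maximum. In particular,*

$$I_{0,\delta}(G)^{-1/2}\ge I(G)^{-1/2}+\delta/\pi,\tag{3.4}$$

*with equality if $G$ is of type $\pi/2$.*

**PROOF:** Let $G$ be of type $z$. Its central interval has length $L=\sqrt{\Lambda(m(z))/I(G)}$. Each $F\in\mathcal P_{\varepsilon,\delta}(G)$ gives mass at least $m(z)-2\varepsilon$ to an interval of length $L+2\delta$. The assertion on equality thus follows from Lemma 2, once (3.3) is proved.

Now let $G$ be arbitrary, and assume first that $\varepsilon>0$. Write $r_1=I(G)$, and let $r_0>0$ be the right side of (3.3). We shall show that $d(r_0)\le\varepsilon$. By Lemma 6, it suffices to prove that the functions $W_s$ of that lemma satisfy

$$S_{W_\delta}(r_1)-S_{W_0}(r_0)\le2\varepsilon.\tag{3.5}$$

We first decrease $r$ and $s$ together until $s=0$, and then decrease $r$ alone.

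*Step 1: The path.* By the definition of $r_0$, the function

$$L\mapsto M(L\sqrt{r_1})-M((L+2\delta)\sqrt{r_0})$$

has maximum $2\varepsilon$ on $(0,\infty)$. At a maximizing $L$, put $\ell_1=L\sqrt{r_1}$ and $\ell_0=(L+2\delta)\sqrt{r_0}$. Then

$$M(\ell_1)-M(\ell_0)=2\varepsilon,\qquad \sqrt{r_1}\,M'(\ell_1)=\sqrt{r_0}\,M'(\ell_0)=:1/C>0.$$

Hence $0<\ell_0<\ell_1<2\pi$. By (2.1), $L=2C/k(\ell_1)$ and $L+2\delta=2C/k(\ell_0)$, so that $k(\ell_0)<k(\ell_1)$. With $\ell_*=\ell(z_*)$, there is therefore a unique $\ell_2\in[\ell_*,\ell_1)$ with $k(\ell_2)=k(\ell_0)$. Moreover $\ell_2\ge\ell_0$.

Put $K(\ell)=1/M'(\ell)=\ell k(\ell)/2$. For $v\in[\ell_2,\ell_1]$, define

$$r(v)=\frac{K(v)^2}{C^2},\qquad s(v)=\delta+\frac L2-\frac C{k(v)},\qquad\Sigma(v)=S_{W_{s(v)}}(r(v)).$$

Both $r$ and $s$ are increasing, with $r(\ell_1)=r_1$, $s(\ell_1)=\delta$ and $s(\ell_2)=0$. Every density satisfies $\sup f\le\sqrt{I(f)}$, so $S_{W_s}(r)$ is Lipschitz in $s$, uniformly for $r\le r_1$. Thus $\Sigma$ is continuous.

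*Step 2: A tangent inequality.* We claim that

$$K(v)+K'(v)(\ell-v)\le K(\ell),\qquad \ell_*\le v<2\pi,\quad0<\ell<2\pi.\tag{3.6}$$

In terms of $z$, we have $2K'(\ell(z))=\kappa+\kappa'/(\log\ell)'$. For $z\ge z_*$, both $\kappa$ and $\kappa'$ are nonnegative and increasing. By (1.2), $(\log\ell)'$ is positive and decreasing. So $K$ is convex on $[\ell_*,2\pi)$.

On $(0,\ell_*)$, replace $K$ by its tangent at $\ell_*$, which is $\kappa_*\ell/2$. The result is a convex minorant of $K$, and (3.6) follows.

*Step 3: The change along the path.* Fix $v\in(\ell_2,\ell_1]$ and a sequence $v_n\uparrow v$. Abbreviate $r=r(v)$, $s=s(v)$ and $s_n=s(v_n)$. Let $f_n$ attain (2.4) for $W_s$ at $r(v_n)$. As in Lemma 4, a subsequence converges locally uniformly to a maximizer $f$ for $W_s$ at $r$. The limits $W_s(\pm\infty)$ do not depend on $s$, so (2.4) gives

$$\Sigma(v_n)\ge S_{W_s}(r(v_n))+\int(W_{s_n}-W_s)f_n.$$

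By Fubini's theorem and bounded convergence,

$$\frac1{s-s_n}\int(W_{s_n}-W_s)f_n\to\int f(x+s)\,d\mu_++\int f(x-s)\,d\mu_-\ge\int f\,|dW_s|.$$

Let $\alpha\ge0$ be the left derivative of $S_{W_s}$ at $r$. Along the subsequence,

$$\limsup\frac{\Sigma(v)-\Sigma(v_n)}{v-v_n}\le\alpha r'(v)-s'(v)\int f\,|dW_s|.\tag{3.7}$$

If $\alpha=0$, the right side is nonpositive. Otherwise apply (2.5) with $\beta=1/\alpha$, and write $\ell=\ell(z)$. From the definition of the path,

$$\frac{r'(v)}r=\frac{2K'(v)}{K(v)},\qquad4\sqrt r\,s'(v)=\frac{2(vK'(v)-K(v))}{K(v)}.$$

By (2.5) and (3.6), the right side of (3.7) is at most

$$\frac r\beta\Big(\frac{r'(v)}r-\frac{4\sqrt r\,s'(v)}\ell\Big)=\frac r\beta\cdot\frac{2\{K(v)+K'(v)(\ell-v)\}}{\ell K(v)}\le\frac r\beta\cdot\frac{\kappa(z)}{K(v)}\le M'(v).$$

The sequence $v_n$ was arbitrary. The continuous function $\Sigma-M$ therefore has nonpositive upper left derivative throughout $(\ell_2,\ell_1]$, and so is nonincreasing. With $r_2=r(\ell_2)$, this gives

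$$S_{W_\delta}(r_1)-S_{W_0}(r_2)\le M(\ell_1)-M(\ell_2).\tag{3.8}$$

*Step 4: Completion.* We have $\sqrt{r_0/r_2}=K(\ell_0)/K(\ell_2)=\ell_0/\ell_2$. If $\ell_0=\ell_2$, then (3.8) is (3.5).

Otherwise $[\ell_0,\ell_2]=\{\ell\mid k(\ell)\le k(\ell_0)\}$. Among intervals of the same logarithmic length, this one maximizes $\int(2/k)\,d\log\ell$, which by (2.1) is the increment of $M$. Hence (2.7) gives

$$S_{W_0}(r_2)-S_{W_0}(r_0)\le M(\ell_2)-M(\ell_0).$$

Adding this to (3.8) proves (3.5).

Thus $I_{\varepsilon',\delta}(G)\le r_0$ for every $\varepsilon'>\varepsilon$. The right side of (3.3) is continuous in $\varepsilon$, so (3.3) holds for $0<\varepsilon<\frac12$.

For $\varepsilon=0$, take nearly minimizing members of $\mathcal P_{1/n,\delta}(G)$. They form a tight sequence, whose weak limit points lie in $\mathcal P_{0,\delta}(G)$. Lower semicontinuity gives (3.3). The maximum is then at $m=1$, which yields (3.4). $\square$

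**REMARK 4:** Convolving $G$ with the distribution of type $\pi/2$ on $[-\delta,\delta]$ produces a member of $\mathcal P_{0,\delta}(G)$. Stam's (1959) inequality, $1/I(G*H)\ge1/I(G)+1/I(H)$, then gives

$$1/I_{0,\delta}(G)\ge1/I(G)+\delta^2/\pi^2.$$

Inequality (3.4) adds to the right side the term $2\delta/(\pi\sqrt{I(G)})$. This term is of first order in $\delta$, and cannot be increased.

**Table I.** Rounded solutions of (1.3), and the largest fraction of information retained. The last column is from Table III of Wiens and Wu (1989). For symmetric targets in the scale problem, read $R$ at $2\varepsilon$.

| $\varepsilon$ | $z_0$ | $z_1$ | $R(\varepsilon)$ | Exponential target |
|---|---|---|---|---|
| .01 | .753 | .773 | .913 | see Remark 3 |
| .02 | .743 | .783 | .834 | see Remark 3 |
| .05 | .713 | .814 | .634 | .513 |
| .1 | .663 | .865 | .399 | .309 |
| .2 | .560 | .972 | .147 | .109 |
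| .3 | .448 | 1.092 | .044 | .031 |

## References

Collins, J.R. and Wiens, D.P. (1989). Minimax properties of M-, R- and L-estimators of location in Lévy neighbourhoods. *Ann. Statist.* 17, 327–336.

Hall, R.L. (1998). An inversion inequality for potentials in quantum mechanics. arXiv:quant-ph/9809019.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Huber, P.J. (1981). *Robust Statistics.* Wiley, New York.

Ruckdeschel, P. and Rieder, H. (2010). Fisher information of scale. arXiv:1005.0983.

Sacks, J. and Ylvisaker, D. (1972). A note on Huber's robust estimation of a location parameter. *Ann. Math. Statist.* 43, 1068–1075.

Shevlyakov, G.L. and Vilchevski, N.O. (2002). *Robustness in Data Analysis: Criteria and Methods.* VSP, Utrecht.

Stam, A.J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112.

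Wiens, D.P. (1986). Minimax variance M-estimators of location in Kolmogorov neighbourhoods. *Ann. Statist.* 14, 724–732.

Wiens, D.P. and Wu, K.H.E. (1989). Distributions minimizing Fisher information for scale in Kolmogorov neighbourhoods. Technical Report 89.26, University of Alberta.
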